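\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ts}{\mathsf{T}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Sp}[1]{\|#1\|_{S_p}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Necessary and Sufficient Structural Conditions for\\ Projection-Cost Preservation in Schatten Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A \emph{projection-cost preserving sketch} of a matrix retains, up to a small relative error, the norm of the residual left by every rank-$k$ projection. We give two explicit conditions that characterize this guarantee in every Schatten $p$-norm, $0<p<\infty$. They are sufficient at rank $k$ and necessary at rank $2k+2$. The loss in accuracy is a factor depending only on $p$ when $p\ge2$, and one further logarithmic factor when $p<2$. For the spectral norm we give an exact criterion. As a consequence, we determine the optimal number of rows of oblivious and of unrestricted sketches for every fixed finite $p$.
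\end{abstract}

{\small
\emph{Keywords:} Projection-cost preservation, Schatten norms, Matrix sketching, Ridge leverage scores

\emph{Mathematics Subject Classification:} 15A42, 15A60, 65F55, 68W20
}

\section{Introduction}

Projection-cost preservation lets one solve a whole family of low-rank approximation problems on a small sketch of the data. Given $A\in\R^{n\times d}$ and a set $\Omega$ of orthogonal projections of rank at most $k$, the \emph{constrained low-rank approximation} problem in the Schatten $p$-norm is
\begin{equation}\label{eq:problem}
\min_{P\in\Omega}\Sp{A-AP}^p,\qquad\text{where }\Sp{B}^p=\sum_i\sigma_i(B)^p .
\end{equation}
The Frobenius case $p=2$ contains principal component analysis and $k$-means clustering. The case $p=1$ is the nuclear norm, and the Schatten norms tend to the spectral norm as $p\to\infty$.

Write $I-P=XX^\ts$, where $X$ has orthonormal columns, and call $\rank(P)$ the \emph{codimension} of $X$. The cost of $P$ is then $\Sp{AX}^p$.

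\begin{definition}\label{def:pcp}
Let $W\in\R^{s\times n}$. The matrix $WA$ is a rank-$k$ Schatten-$p$ \emph{projection-cost preserving (PCP) sketch} of $A$, with error $\eta$ and offset $c\in\R$, if
\[
\big|\Sp{WAX}^p+c-\Sp{AX}^p\big|\le\eta\,\Sp{AX}^p
\]
for all $X$ of codimension at most $k$.
\end{definition}

\noindent For $p=2$ this is the standard notion \cite{FSS13,CEMMP15}, in the form given in \cite{MM20}. The offset does not affect minimizers, so solving eqn.~\eqref{eq:problem} for $WA$ gives a $\frac{1+\eta}{1-\eta}$-approximate solution for $A$. When $p\neq2$, row sampling cannot do without the offset (Section~\ref{sec:lower}).

Chowdhury, Yang and Drineas \cite{CYD19} proved that four matrix multiplication conditions on $W$ suffice when $p=2$. They asked for structural results in other Schatten norms and, ultimately, for conditions that are necessary as well as sufficient. Our main contribution (Theorem~\ref{thm:main}) provides such conditions for every finite $p$, up to a constant factor in the rank and, for $p<2$, a logarithmic factor in the accuracy. Theorem~\ref{thm:op} treats the spectral norm with no loss at all.

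The sufficiency half of Theorem~\ref{thm:main} yields constructions, and the necessity half yields lower bounds. Table~\ref{tab} lists the outcome. In particular, a single Gaussian sketch with $O(k/\eta^2)$ rows, or a single sample of $O(k\log(2k)/\eta^2)$ rows, works for all $p\le2$ at once.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Sketching matrix & $0<p\le2$ & $2<p<\infty$\\
\midrule
Unrestricted & $\Theta(k/\eta)$ & $\Theta(k/\eta^{p/2})$\\
Oblivious & $\Theta(k/\eta^2)$ & $\Theta(k^{2/p}n^{1-2/p}/\eta^2)$\\
Row sampling & $O(k\log k/\eta^2)$ & $\widetilde\Theta(k^{2/p}n^{1-2/p}/\eta^2)$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of rows for $n\times n$ inputs, with $p$ fixed, $k\ge4$, $\eta$ small, $n$ large, and success probability $3/4$. The tilde hides one logarithmic factor. The rates for $p=2$ are not new.}\label{tab}
\end{table}

\subsection{Related Work}

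The guarantee goes back to \cite{FSS13} and was named and studied systematically in \cite{CEMMP15}. Ridge leverage score sampling was shown to achieve it in \cite{CMM17}. The structural theorem of \cite{CYD19} unified the arguments of the last two papers, and \cite{MM20} later gave two related sets of sufficient conditions. These results concern the Frobenius norm and come without a converse. For the spectral norm, Lemma~26 of \cite{CEMMP15} gives sufficient conditions for a weaker guarantee, whose error includes a Frobenius norm term.

The closest work for general $p$ is that of Li and Woodruff \cite{LW20}. As a step in a fast low-rank approximation algorithm, they sample rows so as to preserve the contribution of the top $k/\eta$ singular values of every residual, and they control the other singular values by interlacing. Their sample has $\widetilde O(k^{2/p}/\eta^{1+4/p})$ rows for $1\le p<2$ and $\widetilde O(k^{2/p}n^{1-2/p}/\eta^{2+2/p})$ rows for $p>2$. Table~\ref{tab} improves both bounds; for the nuclear norm, $\widetilde O(k^2/\eta^5)$ becomes $O(k\log k/\eta^2)$. We do not address running times. The recent strong coresets for $\ell_p$ subspace approximation \cite{LMW26} concern a different cost, the sum of the $p$-th powers of the row norms of the residual.

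\section{Notation}

Fix $1\le k<d$. Let $A=U\Sigma V^\ts$ be the thin SVD of $A$, with rank $r\ge1$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. Let $A_k$ be its rank-$k$ truncation and $A_{k,\perp}=A-A_k$. We write $\|\cdot\|_2$ for the spectral and Euclidean norms, and set
\[
\alpha=p/2,\qquad T=\Sp{A_{k,\perp}}^p,\qquad M=A^\ts A,\qquad N=A^\ts W^\ts WA,\qquad E=N-M .
\]
Thus $E$ is the error of the sketched matrix product. For a symmetric matrix $S$, we denote the $i$-th largest eigenvalue by $\lambda_i(S)$, the positive part by $S_+$, and the absolute value by $|S|$. Eigenvalue lists of positive semidefinite (PSD) matrices are padded with zeros.

For a subspace $\cX\subseteq\R^d$ with orthonormal basis $X$, let $S_\cX=X^\ts SX$ and
\[
F(\cX)=\tr(M_\cX^\alpha)=\Sp{AX}^p,\qquad \Delta(\cX)=\Sp{WAX}^p-\Sp{AX}^p .
\]
Both vanish on the zero subspace. Let $\cX_0$ be the orthogonal complement of the top $k$ eigenvectors of $M$, so that $F(\cX_0)=T$ and $\Delta(\cX_0)=\Sp{WA_{k,\perp}}^p-T$.

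We use the following standard tools \cite{Bhatia}: the Courant--Fischer theorem, Cauchy interlacing, Weyl's inequality $\lambda_{i+j-1}(S+S')\le\lambda_i(S)+\lambda_j(S')$, and von Neumann's inequality $|\tr(SS')|\le\sum_i\sigma_i(S)\sigma_i(S')$. By interlacing, $F$ is monotone under inclusion, and $F(\cX)\ge T$ if $\cX$ has codimension at most $k$. We also need the classical formula
\begin{equation}\label{eq:power}
x^\gamma=\frac{\sin\pi\gamma}{\pi}\int_0^\infty\frac{x}{x+t}\,t^{\gamma-1}\,dt\qquad(x\ge0,\ 0<\gamma<1).
\end{equation}
The letter $C$ denotes absolute constants, and a subscript $p$ indicates dependence on $p$.

\section{Our Structural Result}

Our conditions measure by how much $E$ exceeds a relative error. For $\delta>0$ and $1\le i\le k$, let
\[
e_i(\delta)=\max\{0,\ \lambda_i(E-\delta M),\ \lambda_i(-E-\delta M)\}.
\]
For $\ve\in(0,1/2]$, let $\cD_\ve=\{1/2,1/4,1/8,\dots\}\cap[\ve,1/2]$ and define
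\[
g_i(\ve)=\begin{cases}
\displaystyle\max_{\delta\in\cD_\ve}\ \delta^{1-\alpha}e_i(\delta)^\alpha, & p<2,\\[6pt]
e_i(\ve), & p=2,\\[2pt]
e_i(\ve)\big(e_i(\ve)+\min\{\sigma_i^2,\ e_i(\ve)/\ve\}\big)^{\alpha-1}, & p>2.
\end{cases}
\]
For $p<2$, let $\bar g_i(\ve)$ be obtained by replacing the maximum over $\cD_\ve$ with a sum. For $p\ge2$, let $\bar g_i=g_i$. All these quantities are non-increasing in $i$ and in $\ve$, and $\bar g_i(\ve)\le g_i(\ve)\log_2(1/\ve)$.

\begin{theorem}\label{thm:main}
Let $0<p<\infty$, $A\in\R^{n\times d}$, $W\in\R^{s\times n}$, $c\in\R$, and $\ve\in(0,1/2]$. Consider the two conditions
\begin{align}
\sum_{i=1}^k g_i(\ve)&\le\ve\,T,\label{eq:c1}\\
\big|\Sp{WA_{k,\perp}}^p+c-T\big|&\le\ve\,T,\label{eq:c2}
\end{align}
and the guarantee
\begin{equation}\label{eq:goal}
\big|\Sp{WAX}^p+c-\Sp{AX}^p\big|\le\eta\big(\Sp{AX}^p+T\big)\quad\text{for all $X$ of codimension at most $2k+2$.}
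\end{equation}
\begin{enumerate}
\item[(a)] \emph{Sufficiency.} The two conditions imply eqn.~\eqref{eq:goal} with $\eta=C_p\,\ve$ if $p\ge2$, and with $\eta=C\ve\log_2(1/\ve)$ if $p<2$. If $p<2$ and eqn.~\eqref{eq:c1} holds with $\bar g_i$ in place of $g_i$, one may take $\eta=C\ve$.
\item[(b)] \emph{Necessity.} Let $b_p=\alpha/4$ for $p<2$ and $b_p=45^{1-\alpha}/36$ for $p\ge2$. If eqn.~\eqref{eq:goal} holds with $\eta\le b_p\ve/24$, then both conditions hold.
\end{enumerate}
\end{theorem}

\noindent We make four remarks before the proof. First, eqn.~\eqref{eq:goal} makes $WA$ a rank-$k$ PCP sketch with error $2\eta$, and it holds for every rank-$(2k+2)$ PCP sketch with error $\eta$. The conditions are therefore sufficient at rank $k$ and necessary at rank $2k+2$, for each individual pair $(A,W)$.

Second, the conditions do not quantify over projections. Eqn.~\eqref{eq:c1} is checked with $O(\log(1/\ve))$ eigenvalue decompositions, and eqn.~\eqref{eq:c2} only determines the admissible offsets.

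Third, some increase of the rank in part (b) is unavoidable. Take $p=2$, $k=1$, $A=\diag(L,1,1)$ and $WA=\diag(L,\sqrt2,0)$ with $L$ large. For $P=zz^\ts$ the error is at most $1-z_1^2$ and the cost is at least $L^2(1-z_1^2)$. So this is a rank-one PCP sketch with error $L^{-2}$. Yet $e_1(\ve)=1-\ve$ and $T=2$, so eqn.~\eqref{eq:c1} fails for $\ve<1/3$.

Fourth, for $p=2$ the four conditions of \cite{CYD19} imply ours, and the converse fails. We verify this in Section~\ref{sec:old}.

The proof uses one lemma for each direction. The first controls the change in a matrix power when a few dimensions are removed.

\begin{lemma}\label{lem:power}
Let $G,H$ be PSD, let $S$ be symmetric with $\pm S\preceq G$, and let $Q$ be an orthogonal projection with $\rank(I-Q)\le q$, where $q\ge1$. For every $\beta>0$,
\[
\big|\tr\big(S\,(H^\beta-(QHQ)^\beta)\big)\big|\le(3+4\lceil\beta\rceil)\sum_{i=1}^q\lambda_i(G)\,\lambda_i(H)^\beta .
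\]
\end{lemma}

\begin{proof}
Denote the sum on the right by $\Gamma$. For any symmetric $Y$, splitting $Y$ into its positive and negative parts gives
\begin{equation}\label{eq:vn}
|\tr(SY)|\le\tr(G|Y|)\le\sum_i\lambda_i(G)\,\sigma_i(Y).
\end{equation}
Let $H_1=H$, $H_2=QHQ$ and $u=\lambda_{q+1}(H)$. Obtain $B_j$ from $H_j$ by lowering every eigenvalue above $u$ to $u$. Since $\lambda_i(H_2)\le\lambda_i(H)$, the matrix $H_j^\beta-B_j^\beta$ is PSD of rank at most $q$, and its $i$-th eigenvalue is at most $\lambda_i(H)^\beta$. By eqn.~\eqref{eq:vn}, each of these two matrices contributes at most $\Gamma$.

It remains to treat $Y=B_1^\beta-B_2^\beta$. Since $H_1-H_2=(I-Q)H+QH(I-Q)$, we have $\rank(B_1-B_2)\le4q$. Also $0\preceq B_j\preceq uI$. Hence, for $t>0$, the matrix
\[
B_1(B_1+tI)^{-1}-B_2(B_2+tI)^{-1}=t\,(B_1+tI)^{-1}(B_1-B_2)(B_2+tI)^{-1}
\]
has rank at most $4q$ and spectral norm at most $u/(u+t)$. Eqn.~\eqref{eq:power} now gives $\|B_1^\gamma-B_2^\gamma\|_{S_1}\le4qu^\gamma$ for $0<\gamma<1$, and the same bound is immediate for $\gamma=1$. Taking $\gamma=\beta/\lceil\beta\rceil$ and telescoping yields $\|Y\|_{S_1}\le4q\lceil\beta\rceil u^\beta$. Moreover $\|Y\|_2\le u^\beta$. Therefore
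\[
|\tr(SY)|\le u^\beta\sum_{i=1}^q\lambda_i(G)+\lambda_q(G)\cdot4q\lceil\beta\rceil u^\beta\le(1+4\lceil\beta\rceil)\,\Gamma. \qedhere
\]
\end{proof}

The second lemma shows that $g_j(\ve)$ is witnessed by a single vector in any large subspace.

\begin{lemma}\label{lem:witness}
Let $j\le k$, $g_j(\ve)>0$, and $0\le\eta\le b_p\ve$. Every subspace $\cL\subseteq\R^d$ of codimension at most $j-1$ contains a unit vector $x$ with
\[
\big|\|WAx\|_2^p-\|Ax\|_2^p\big|\ge\eta\,\|Ax\|_2^p+b_p\,g_j(\ve).
\]
\end{lemma}

\begin{proof}
For the vector $x$ to be chosen, write $a=\|Ax\|_2^2$ and $b=\|WAx\|_2^2$, so that $b-a=x^\ts Ex$.

Suppose that $p<2$. Let $\delta\in\cD_\ve$ attain the maximum defining $g_j(\ve)$, and let $e=e_j(\delta)>0$. By Courant--Fischer, some unit $x\in\cL$ has $|b-a|\ge\rho:=\delta a+e$. The interval between $a$ and $b$ contains an interval of length $\rho$ with endpoint $a$, and $a+\rho\le2\rho/\delta$. By concavity,
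\[
|b^\alpha-a^\alpha|\ge\alpha\rho\,(a+\rho)^{\alpha-1}\ge\frac\alpha2\,\delta^{1-\alpha}\rho^\alpha\ge\frac\alpha4\big(\delta a^\alpha+\delta^{1-\alpha}e^\alpha\big).
\]
The claim follows because $\alpha\delta/4\ge\eta$.

Suppose that $p\ge2$, so $\eta\le\ve/36$. Let $e=e_j(\ve)>0$ and $\theta=\min\{\sigma_j^2,e/\ve\}$. We first find a unit $x\in\cL$ with
\begin{equation}\label{eq:wit}
a\ge\theta/9\qquad\text{and}\qquad|b-a|-\eta a\ge e/36 .
\end{equation}
Courant--Fischer gives unit vectors $y,v\in\cL$ with $|y^\ts Ey|\ge\ve\|Ay\|_2^2+e$ and $\|Av\|_2^2\ge\sigma_j^2$. If $\|Ay\|_2^2\ge\theta$, take $x=y$. Otherwise, by continuity along the arc from $y$ to $v$, some unit $w\in\cL$ has $\|Aw\|_2^2=\theta$. The vectors $w_\pm=w\pm y/2$ satisfy
\[
w_+^\ts Ew_++w_-^\ts Ew_--2\,w^\ts Ew=\tfrac12\,y^\ts Ey .
\]
So some $z\in\{w,w_+,w_-\}$ has $|z^\ts Ez|\ge e/8$. In addition, $\|z\|_2\le3/2$ and $\theta/4\le\|Az\|_2^2\le9\theta/4$, whence $\eta\|Az\|_2^2\le e/16$. Thus $x=z/\|z\|_2$ satisfies eqn.~\eqref{eq:wit}.

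Now $\max\{a,b\}\ge\max\{\theta/9,e/36\}\ge(\theta+e)/45$. Since $\alpha\ge1$,
\[
|b^\alpha-a^\alpha|-\eta a^\alpha\ge\big(|b-a|-\eta a\big)\max\{a,b\}^{\alpha-1}\ge b_p\,g_j(\ve). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) rests on the following estimate. If $\cY\subseteq\cX$ and $\dim\cX-\dim\cY\le4k$, then
\begin{equation}\label{eq:key}
|\Delta(\cX)-\Delta(\cY)|\le K_p\Big(\ve F(\cX)+\sum_{i=1}^k\bar g_i(\ve)\Big),
\end{equation}
where $K_p$ depends only on $p$ and equals $40$ for $p<2$. To prove it, let $\theta_i=\lambda_i(M_\cX)$, so that $\theta_i\le\sigma_i^2$ and $\sum_i\theta_i^\alpha=F(\cX)$.

\paragraph{Bounding $\Delta(\cX)-\Delta(\cY)$ for $p\ge2$.}
Write $e_i=e_i(\ve)$ and $\beta=\alpha-1$. Let
\[
D=(E-\ve M)_++(-E-\ve M)_+,\qquad G=\ve M_\cX+D_\cX,\qquad H_\tau=M_\cX+\tau E_\cX\quad(0\le\tau\le1).
\]
Then $\pm E_\cX\preceq G$ and $0\preceq H_\tau\preceq2M_\cX+D_\cX$. Weyl's inequality gives $\lambda_{2i-1}(D)\le2e_i$ for $i\le k$. A second application gives
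\begin{equation}\label{eq:weyl}
\lambda_{3i-2}(G)\le2(\ve\theta_i+e_i),\qquad\lambda_{3i-2}(H_\tau)\le2(\theta_i+e_i).
\end{equation}
Let $Q$ be the orthogonal projection of $\cX$ onto $\cY$. For $p>2$, the function $\tau\mapsto\tr H_\tau^\alpha-\tr(QH_\tau Q)^\alpha$ is continuously differentiable, and
\[
\Delta(\cX)-\Delta(\cY)=\alpha\int_0^1\tr\big(E_\cX\,(H_\tau^\beta-(QH_\tau Q)^\beta)\big)\,d\tau .
\]
We apply Lemma~\ref{lem:power} with $q=4k$. For $p=2$ we use instead
\[
|\Delta(\cX)-\Delta(\cY)|=|\tr(E_\cX(I-Q))|\le\sum_{i\le4k}\lambda_i(G).
\]
A non-negative non-increasing sequence satisfies $\sum_{i\le4k}a_i\le4\sum_{i\le k}a_{3i-2}$. In both cases eqn.~\eqref{eq:weyl} therefore gives
\[
|\Delta(\cX)-\Delta(\cY)|\le C_p\sum_{i=1}^k(\ve\theta_i+e_i)(\theta_i+e_i)^\beta .
\]
If $e_i\le\ve\theta_i$, the $i$-th term is at most $2^\alpha\ve\theta_i^\alpha$. Otherwise $\theta_i\le\min\{\sigma_i^2,e_i/\ve\}$, and the term is at most $2g_i(\ve)$. This proves eqn.~\eqref{eq:key}.

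\paragraph{Bounding $\Delta(\cX)-\Delta(\cY)$ for $p<2$.}
Let $d\nu(t)=\frac{\alpha\sin\pi\alpha}{\pi}\,t^{\alpha-1}dt$ on $(0,\infty)$. Eqn.~\eqref{eq:power}, integration by parts, and $\sin\pi\alpha\le\pi(1-\alpha)$ show that, for $x\ge0$,
\begin{equation}\label{eq:nu}
\int_0^\infty\!\ln\Big(1+\frac xt\Big)d\nu=x^\alpha,\quad
\int_0^\infty\!\frac{x}{x+t}\,d\nu\le x^\alpha,\quad
\int_0^x\!d\nu\le x^\alpha,\quad
\int_x^\infty\frac xt\,d\nu\le x^\alpha .
\end{equation}
By the first identity, $\Delta(\cX)=\int h_t(\cX)\,d\nu(t)$, where
\[
h_t(\cX)=\ln\det(N_\cX+tI)-\ln\det(M_\cX+tI).
\]
Let $\ell=\dim\cX$, and let $\mu_1\ge\dots\ge\mu_\ell>0$ be the eigenvalues of the form $N+tI$ on $\cX$ with respect to the inner product $M+tI$. Then $h_t(\cX)=\sum_i\ln\mu_i$. Define the non-increasing sequence
\[
\omega_i(t)=\max\{0,\ \ln\mu_i,\ -\ln\mu_{\ell+1-i}\}\quad(i\le\ell),\qquad\omega_i(t)=0\quad(i>\ell).
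\]
Let $q=\dim\cX-\dim\cY$. By interlacing, $h_t(\cX)-h_t(\cY)$ lies between the sum of the $q$ smallest and the sum of the $q$ largest numbers $\ln\mu_i$. Hence
\begin{equation}\label{eq:inter}
|h_t(\cX)-h_t(\cY)|\le\sum_{i=1}^{4k}\omega_i(t)\le4\sum_{i=1}^k\omega_{2i-1}(t).
\end{equation}

Fix $i\le k$ and $\delta\in(0,1/2]$. For each choice of sign, $\cX$ has a subspace of relative codimension at most $2i-2$ whose unit vectors $x$ satisfy
\[
a\le\theta_i\quad\text{and}\quad\pm(b-a)\le\delta a+e_i(\delta),\qquad\text{where }a=x^\ts Mx,\ b=x^\ts Nx.
\]
Indeed, each of the two inequalities costs at most $i-1$ dimensions. For the plus sign,
\[
\frac{b+t}{a+t}\le1+\frac{\delta\theta_i}{\theta_i+t}+\frac{e_i(\delta)}t .
\]
For the minus sign, either $a\le b$, or $b<a\le\theta_i$ and $a-b\le2(\delta b+e_i(\delta))$. In both cases
\[
\frac{a+t}{b+t}\le1+\frac{2\delta\theta_i}{\theta_i+t}+\frac{2e_i(\delta)}t .
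\]
Courant--Fischer now yields
\begin{equation}\label{eq:omega}
\omega_{2i-1}(t)\le\frac{2\delta\theta_i}{\theta_i+t}+\ln\Big(1+\frac{2e_i(\delta)}{t}\Big).
\end{equation}

We integrate this bound with $\delta$ depending on $t$. List $\cD_\ve$ as $\delta_0<\dots<\delta_J=1/2$, so that $\delta_0<2\ve$. Put $t_j=e_i(\delta_j)/\delta_j$ and $z_j=\delta_jt_j^\alpha$. Then $t_0\ge\dots\ge t_J$ and $\sum_jz_j=\bar g_i(\ve)$. Eqns.~\eqref{eq:nu} and~\eqref{eq:omega} give the following bounds on $\int\omega_{2i-1}\,d\nu$.
\begin{itemize}
\item On $(t_0,\infty)$ take $\delta=\delta_0$. The integral is at most $4\ve\theta_i^\alpha+2z_0$.
\item On $(t_j,t_{j-1}]$, $1\le j\le J$, take $\delta=\delta_j$. The integrand is at most $4\delta_j=8\delta_{j-1}$, so the integral is at most $8z_{j-1}$.
\item On $(0,t_J]$ take $\delta=1/2$. The integrand is at most $1+\ln(1+t_J/t)$, so the integral is at most $2t_J^\alpha=4z_J$.
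\end{itemize}
The total is at most $4\ve\theta_i^\alpha+10\,\bar g_i(\ve)$. Together with eqn.~\eqref{eq:inter}, this proves eqn.~\eqref{eq:key}.

\paragraph{Final bound for part (a).}
Let $\cX$ have codimension at most $2k+2\le4k$, and let $\cY=\cX\cap\cX_0$. Apply eqn.~\eqref{eq:key} to $\cY\subseteq\cX$ and to $\cY\subseteq\cX_0$. Eqn.~\eqref{eq:c2} states that $|\Delta(\cX_0)+c|\le\ve T$, so
\[
|\Delta(\cX)+c|\le\ve T+K_p\Big(\ve\big(F(\cX)+T\big)+2\sum_{i=1}^k\bar g_i(\ve)\Big).
\]
All claims of part (a) follow.

\paragraph{Proving part (b).}
Eqn.~\eqref{eq:c2} follows from eqn.~\eqref{eq:goal} at $\cX_0$, since $2\eta\le\ve$. For eqn.~\eqref{eq:c1}, we construct subspaces on which both costs split into sums.

Let $h\le\lceil k/3\rceil$ be the number of indices $i$ with $3i-2\le k$ and $g_{3i-2}(\ve)>0$. For $i=1,\dots,h$ in turn, apply Lemma~\ref{lem:witness} with $j=3i-2$ to the orthogonal complement of $\{x_l,Mx_l,Nx_l:l<i\}$, and call the resulting vector $x_i$. The numbers $\xi_i=\|WAx_i\|_2^p-\|Ax_i\|_2^p$ satisfy
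\begin{equation}\label{eq:xi}
|\xi_i|\ge\eta\,\|Ax_i\|_2^p+b_p\,g_{3i-2}(\ve).
\end{equation}
Let $\cY=\cX_0\cap\{x_i,Mx_i,Nx_i:i\le h\}^\perp$. Its codimension is at most $k+3h\le2k+2$, and $F(\cY)\le T$.

For $\mathcal I\subseteq\{1,\dots,h\}$, let $\cX_{\mathcal I}=\cY\oplus\operatorname{span}\{x_i:i\in\mathcal I\}$. By construction, $\cY$ and the lines spanned by the $x_i$ are mutually orthogonal with respect to each of $I$, $M$ and $N$. The compressions of $M$ and $N$ to $\cX_{\mathcal I}$ are therefore block diagonal, and
\[
F(\cX_{\mathcal I})=F(\cY)+\sum_{i\in\mathcal I}\|Ax_i\|_2^p,\qquad
\Delta(\cX_{\mathcal I})=\Delta(\cY)+\sum_{i\in\mathcal I}\xi_i .
\]
Apply eqn.~\eqref{eq:goal} to $\cX_{\mathcal I}$ and to $\cY$ and subtract. The offset cancels, leaving
\[
\Big|\sum_{i\in\mathcal I}\xi_i\Big|\le\eta\sum_{i\in\mathcal I}\|Ax_i\|_2^p+4\eta T .
\]
Use this for $\mathcal I=\{i:\xi_i>0\}$ and for its complement, and compare with eqn.~\eqref{eq:xi}. We get $b_p\sum_{i\le h}g_{3i-2}(\ve)\le8\eta T$. By monotonicity in $i$, it follows that $\sum_{i\le k}g_i(\ve)\le24\eta T/b_p\le\ve T$.
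\end{proof}

\subsection{The Spectral Norm}

For $p=\infty$ we use no offset, and the characterization is exact.

\begin{theorem}\label{thm:op}
Let $0\le\eta<1$. The inequalities $(1-\eta)\|AX\|_2\le\|WAX\|_2\le(1+\eta)\|AX\|_2$ hold for all $X$ of codimension at most $k$ if and only if there are $\theta,\theta'\in[0,1]$ with
\[
N\preceq(1+\eta)^2\big(\theta M+(1-\theta)\lambda_{k+1}(M)I\big),\qquad
(1-\eta)^2M\preceq\theta'N+(1-\theta')\lambda_{k+1}(N)I .
\]
\end{theorem}

\begin{proof}
We show that the upper bound on $\|WAX\|_2$ is equivalent to the first matrix inequality. Exchanging $M$ and $N$ and replacing $1+\eta$ by $(1-\eta)^{-1}$ gives the other half. The matrix inequality is sufficient because $\|AX\|_2^2\ge\lambda_{k+1}(M)$.

Conversely, let $x$ be a unit vector and let $t>\max\{x^\ts Mx,\lambda_{k+1}(M)\}$. The form $tI-M$ is positive at $x$ and has at least $d-k$ positive eigenvalues. By Sylvester's law of inertia, the orthogonal complement of $x$ with respect to this form contains a subspace of dimension $d-k-1$ on which the form is positive definite. Adjoining $x$ gives an $X$ of codimension $k$ whose range contains $x$ and for which $\|AX\|_2^2<t$. Hence $x^\ts Nx\le(1+\eta)^2t$. Letting $t$ decrease, we obtain for all $x\in\R^d$
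\[
x^\ts Nx\le(1+\eta)^2\max\{x^\ts Mx,\ \lambda_{k+1}(M)\,x^\ts x\}.
\]
Yuan's lemma \cite{Yuan90} states that if symmetric matrices $S_1,S_2$ satisfy $\max\{x^\ts S_1x,x^\ts S_2x\}\ge0$ for all $x$, then some convex combination of them is PSD. It supplies the required $\theta$.
\end{proof}

\section{Satisfying the Conditions of Theorem~\ref{thm:main}}

In Sections~\ref{sec:small}--\ref{sec:svd} we take $c=T-\Sp{WA_{k,\perp}}^p$, so that only eqn.~\eqref{eq:c1} needs attention. By monotonicity in $\ve$, a bound $\sum_i\bar g_i(\ve)\le K\ve T$ with $1\le K\le1/(2\ve)$ gives that condition, for $\bar g_i$, at accuracy $K\ve$. Throughout, the error $\eta$ and the failure probability $f$ lie in $(0,1/2)$.

\subsection{Tools from Randomized Matrix Multiplication}

A \emph{Gaussian} sketching matrix has independent $\mathcal N(0,1/s)$ entries. A \emph{sampling} matrix for probabilities $q_1,\dots,q_n$ has $s$ independent rows, each equal with probability $q_i$ to the $i$-th row of $I_n$ divided by $\sqrt{sq_i}$. The next lemma restates Theorem~1 of \cite{CNW16}, for Gaussian matrices, and Theorem~3 of \cite{CYD18}.

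\begin{lemma}\label{lem:amm}
Let $B$ have $n$ rows, with $\|B\|_2\le1$ and $\|B\|_F^2\le K$, where $K\ge1$. Let $\delta\in(0,1/2]$. Then $\|B^\ts W^\ts WB-B^\ts B\|_2\le\delta$ with probability at least $1-f$ in either of the following cases:
\begin{enumerate}
\item[(i)] $W$ is Gaussian and $s\ge C(K+\ln(1/f))/\delta^2$;
\item[(ii)] $W$ is a sampling matrix with $q_i\ge\|B_{i*}\|_2^2/K$ for every row $B_{i*}$, and $s\ge CK\ln(2K/f)/\delta^2$.
\end{enumerate}
\end{lemma}

For $t\ge0$, let $B_t=U\Sigma(\Sigma^2+tI)^{-1/2}$ and $d_t=\|B_t\|_F^2=\sum_{i\le r}\sigma_i^2/(\sigma_i^2+t)$. The squared row norms of $B_t$ are the ridge leverage scores used in \cite{CMM17,CYD19}. Since $A=B_t(\Sigma^2+tI)^{1/2}V^\ts$,
\begin{equation}\label{eq:ridge}
\|B_t^\ts W^\ts WB_t-B_t^\ts B_t\|_2\le\delta\ \Longrightarrow\ \pm E\preceq\delta(M+tI)\ \Longrightarrow\ e_i(\delta)\le\delta t\ \text{ for all }i.
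\end{equation}

\subsection{One Sketch for All $p\le2$}\label{sec:small}

For $p<2$, eqn.~\eqref{eq:c1} allows the accuracy to deteriorate as the ridge parameter decreases. We exploit this by mixing ridge leverage scores at several scales. A similar trade of dimension against distortion appears in \cite{CNW16}.

\begin{corollary}\label{cor:small}
Let $W$ be Gaussian with $s\ge C(k+\ln(1/f))/\eta^2$, or a sampling matrix for the probabilities of eqn.~\eqref{eq:prob} with $s\ge Ck\ln(2k/f)/\eta^2$. With probability at least $1-f$, $WA$ is a rank-$k$ Schatten-$p$ PCP sketch with error $\eta$ for all $p\in(0,2]$ simultaneously.
\end{corollary}

\begin{proof}
Let $\ve$ be the largest power of $1/2$ below a sufficiently small absolute multiple of $\eta$. Write $\cD_\ve=\{\delta_j=2^j\ve:0\le j\le J\}$. Define
\begin{equation}\label{eq:prob}
t_j=\min\{t\ge0:d_t\le2\cdot3^jk\},\qquad q_i\propto\sum_{j=0}^J(4/15)^j\,\|(B_{t_j})_{i*}\|_2^2 .
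\end{equation}
Neither depends on $p$. The normalizing constant is at most $2k\sum_j(4/5)^j\le10k$. So Lemma~\ref{lem:amm} applies to $B_{t_j}$ with $K_j=10k(15/4)^j$, accuracy $\delta_j$, and failure probability $2^{-j-1}f$. Since $K_j/\delta_j^2=10(15/16)^jk/\ve^2$ decays geometrically, the stated values of $s$ suffice for every $j$. By a union bound and eqn.~\eqref{eq:ridge}, with probability at least $1-f$ we have $e_i(\delta_j)\le\delta_jt_j$ for all $i$ and $j$.

Now fix $p\le2$. From $x/(x+t)\le(x/t)^\alpha$ we get $d_t\le k+T/t^\alpha$ for $t>0$, and hence $t_j^\alpha\le T/(3^jk)$. Therefore
\[
\sum_{i=1}^k\bar g_i(\ve)\le k\sum_{j=0}^J\delta_jt_j^\alpha\le\ve T\sum_{j\ge0}(2/3)^j=3\ve T .
\]
Theorem~\ref{thm:main}(a) applies, with a constant that does not depend on $p\le2$.
\end{proof}

\subsection{Gaussian Sketches and Ridge Leverage Score Sampling for $p>2$}

\begin{corollary}\label{cor:large}
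Let $p>2$, $t=(T/k)^{2/p}$, and $K=k+k^{2/p}r^{1-2/p}$. Let $W$ be Gaussian with $s\ge C_p(K+\ln(1/f))/\eta^2$, or a sampling matrix for $q_i=\|(B_t)_{i*}\|_2^2/d_t$ with $s\ge C_pK\ln(2K/f)/\eta^2$. With probability at least $1-f$, $WA$ is a rank-$k$ Schatten-$p$ PCP sketch with error $\eta$.
\end{corollary}

\begin{proof}
If $T=0$, then $d_t=r\le k$. Otherwise H\"older's inequality gives $d_t\le k+\|A_{k,\perp}\|_F^2/t\le K$. Apply Lemma~\ref{lem:amm} to $B_t$ with accuracy $\ve$ equal to a small $p$-dependent multiple of $\eta$. By eqn.~\eqref{eq:ridge}, $e_i(\ve)\le\ve t$, and so
\begin{equation}\label{eq:large}
\sum_{i=1}^kg_i(\ve)\le k\,\ve t\,(2t)^{\alpha-1}=2^{\alpha-1}\ve T .
\end{equation}
Theorem~\ref{thm:main}(a) completes the proof.
\end{proof}

\subsection{The Truncated SVD}\label{sec:svd}

The following extends the Frobenius norm result of \cite{FSS13,CEMMP15}.

\begin{corollary}
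For every $p\in(0,\infty)$, the top $O_p(k/\eta^{\max\{1,p/2\}})$ left singular vectors of $A$, taken as the rows of $W$, give a rank-$k$ Schatten-$p$ PCP sketch with error $\eta$.
\end{corollary}

\begin{proof}
Let $\ve$ be a small $p$-dependent multiple of $\eta$, and keep $m=k+\lceil k\ve^{-\max\{1,\alpha\}}\rceil$ vectors (all of them if $m\ge r$). Then $e_i(\delta)\le\|E\|_2=\sigma_{m+1}^2$ and $\sigma_{m+1}^p\le T/(m-k)$. For $p\ge2$ this gives $e_i(\ve)\le\ve(T/k)^{2/p}$, and eqn.~\eqref{eq:large} applies. For $p<2$ it gives $\sum_i\bar g_i(\ve)\le\ve T\sum_{j\ge1}2^{-j(1-\alpha)}=O_p(\ve T)$.
\end{proof}

\subsection{Recovering the Earlier Conditions for $p=2$}\label{sec:old}

In \cite{CYD19} one chooses an index $m$ and a diagonal matrix $\widetilde\Sigma$ with non-increasing non-negative entries, the $m$-th of which is some $\kappa>0$. With $Z=W^\ts W-I$, put
\[
E_1=\widetilde\Sigma U^\ts ZU\widetilde\Sigma,\qquad E_2=\widetilde\Sigma U^\ts ZA_{m,\perp},\qquad E_3=A_{m,\perp}^\ts ZA_{m,\perp}.
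\]
Imposed for all $X$ of codimension $k$, the four conditions there read $\|E_1\|_2\le\ve$, $\|E_2\|_F\le\ve\sqrt T$, $\|E_3\|_F\le\ve T/\sqrt k$, and $|\tr E_3|\le\ve T$. The conclusion is a relative error of $\ve'=(\kappa^{-2}+2\kappa^{-1}+2)\ve$ with offset zero.

These conditions imply ours at accuracy $2\ve'$, provided that $2\ve'\le1/2$. Eqn.~\eqref{eq:c2} follows from their conclusion at $\cX_0$. For eqn.~\eqref{eq:c1}, given $x$, write $A_mx=U\widetilde\Sigma z$ with $\|z\|_2\le\|Ax\|_2/\kappa$. Then
\[
|x^\ts Ex|=|z^\ts E_1z+2z^\ts E_2x+x^\ts E_3x|\le2\ve\kappa^{-2}x^\ts Mx+x^\ts\big(E_2^\ts E_2/\ve+|E_3|\big)x .
\]
Hence $\sum_{i\le k}e_i(2\ve')\le\|E_2\|_F^2/\ve+\sqrt k\,\|E_3\|_F\le2\ve T$.

The converse fails. Let $A$ be $n\times n$ and diagonal with strictly decreasing entries in $[1,2]$, and let $W$ delete the first row. Then $\|E_1\|_2\ge\kappa^2$ for every choice of $\widetilde\Sigma$ and $m$, so $\ve'\ge1$. Our conditions hold for large $n$ with $c=0$ and $\ve=4/(n-k)$, because $e_1\le4$ and $e_i=0$ for $i\ge2$.

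\section{Lower Bounds on the Sketch Size}\label{sec:lower}

Part (b) of Theorem~\ref{thm:main} reduces lower bounds to eigenvalue estimates.

\begin{corollary}\label{cor:lower}
Let $\eta>0$ be sufficiently small in terms of $p$. Suppose that $WA$ is required to be a rank-$(2k+2)$ Schatten-$p$ PCP sketch with error $\eta$ and an arbitrary offset.
\begin{enumerate}
\item[(i)] For some $A$, every such $W$ has $s=\Omega_p(k/\eta^{\max\{1,p/2\}})$ rows.
\item[(ii)] Let $p\ge2$ and $n\ge2k$. Suppose that $W$ selects and rescales rows by any rule, or that it is drawn independently of $A$ and succeeds with probability at least $3/4$ for each $A$. Then, in the worst case over $n\times n$ inputs, $s=\Omega_p(\min\{n,\,k^{2/p}n^{1-2/p}/\eta^2\})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\ve=24\eta/b_p$, and assume $\ve\le1/10$. For $m\ge k$, put $u=(k/m)^{1/\alpha}$ and $A=O\diag(I_k,\sqrt u\,I_m)$, where $O$ is orthogonal. Then $T=k$ and $\sigma_1=\dots=\sigma_k=1$. Theorem~\ref{thm:main}(b) gives $\sum_{i\le k}g_i(\ve)\le\ve k$. Note that for $p\ge2$ we have $g_i(\ve)\ge e_i(\ve)$ whenever $e_i(\ve)\ge\ve$.

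(i) Take $m=\lfloor k(4\ve)^{-\max\{1,\alpha\}}\rfloor\ge2k$, and suppose that $s\le m-k$. Then $WA$ annihilates a $k$-dimensional subspace supported on the last $m$ coordinates. So $e_i(\delta)\ge u/2$ for all $i\le k$ and $\delta\le1/2$. For $p\ge2$ this gives $g_i(\ve)\ge u/2\ge2\ve$. For $p<2$, the choice $\delta=1/2$ gives $g_i(\ve)\ge u^\alpha/2\ge2\ve$. Both are impossible, so $s>m-k\ge m/2$.

(ii) Take $m=n-k$. Let $O_1$ consist of the first $k$ columns of $O$, and let $\Pi$ be the orthogonal projection onto the row space of $W$. We may assume that
\begin{equation}\label{eq:incoh}
\|\Pi O_1\|_F^2\le2sk/n .
\end{equation}
For row selection, take the columns of $O_1$ to be the normalized indicators of $k$ disjoint sets of size $\lfloor n/k\rfloor$. For oblivious $W$, take $O$ Haar distributed. Eqn.~\eqref{eq:incoh} then holds with probability at least $1/2$ by Markov's inequality, so it holds for some successful pair $(W,O)$.

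Let $h=\lceil k/4\rceil$. Then $g_h(\ve)\le4\ve$, so $e_h(\ve)\le4\ve$ and $\lambda_h(\pm E)\le5\ve$. At most $2h-2<k/2$ eigenvalues of $E$ therefore exceed $5\ve$ in absolute value. The vectors that are supported on the first $k$ coordinates and orthogonal to the corresponding eigenvectors form a space of dimension at least $k/2$. Averaging over an orthonormal basis of this space, we find a unit vector $x$ with $\|Ex\|_2\le5\ve$ such that the unit vector $z=Ax$ has $\|\Pi z\|_2^2\le4s/n$.

Since $Ex=A^\ts(W^\ts Wz-z)$, we have $\|W^\ts Wz\|_2\le1+5\ve/\sqrt u$. Consequently
\[
\tfrac12\le1+x^\ts Ex=(\Pi z)^\ts W^\ts Wz\le2\sqrt{s/n}\,\big(1+5\ve/\sqrt u\big).
\]
Thus $s=\Omega(\min\{n,nu/\ve^2\})$, and $u\ge(k/n)^{2/p}$.
\end{proof}

\paragraph{Oblivious sketches for $p\le2$.}
Here the lower bound follows from known work. If $A$ has rank $k$, Definition~\ref{def:pcp} forces $c=0$. Applying it to the span of $\ker A$ and one further vector gives $\|Wz\|_2^p\in(1\pm\eta)\|z\|_2^p$ for all $z$ in the column space of $A$. Nelson and Nguyen \cite[Theorem~6]{NN14} proved that an oblivious embedding of $k$-dimensional subspaces of $\R^n$, with distortion $\delta<1/3$ and failure probability below $1/3$, needs $\Omega(\min\{n,k/\delta^2\})$ rows. So, for constant $f$, the Gaussian bound of Corollary~\ref{cor:small} is optimal for each fixed $p$.

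\paragraph{The offset is needed for $p\ne2$.}
Let $A=[\,n^{1/p}\mathbf 1,\ I_n\,]$, where $\mathbf 1$ is the all-ones column and $n$ is large. After merging repeated rows, a selection of $s$ rescaled rows is equivalent to $W=\diag(w)$ with $w$ having at most $s$ non-zero entries. Suppose that it gives a rank-one PCP sketch with error $1/2$ and $c=0$. Projecting out the first coordinate shows that $\|w\|_p=\Theta_p(n^{1/p})$. Next, $\Sp{WA}=\Theta_p(n^{1/p}\|w\|_2+\|w\|_p)$ and $\Sp{A}=\Theta_p(n^{1/p+1/2})$, so the choice $P=0$ gives $\|w\|_2=\Theta_p(\sqrt n)$. The ratio $\|w\|_2/\|w\|_p$ lies between $1$ and $s^{1/2-1/p}$, and hence $s=\Omega_p(n)$.

\paragraph{No compression in the spectral norm.}
Let $A=\diag(2,1,\dots,1)\in\R^{d\times d}$, and let $W$ satisfy the guarantee of Theorem~\ref{thm:op} with $\eta\le1/20$. Then $s\ge d-1$. Otherwise, let $x$ be the normalized sum of the first coordinate vector and a unit vector in $\ker(WA)$ orthogonal to it. We have $x^\ts Mx=5/2$, while $x^\ts Nx\le2(1+\eta)^2$ and $\lambda_{k+1}(N)\le(1+\eta)^2$. This violates the second matrix inequality of that theorem.

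\section{Conclusion}

We have shown that projection-cost preservation in every Schatten norm is governed by the matrices $\pm E-\delta M$, where $E$ is the error of one sketched matrix product. For $2\le p<\infty$ the characterization is tight up to constant factors in rank and accuracy, and for $p=\infty$ it is exact. It gives the optimal size of oblivious and unrestricted sketches for every fixed finite $p$.

Two gaps remain. For $p<2$, our necessary condition takes a maximum over scales and our log-free sufficient condition takes a sum. We do not know an explicit condition that is tight up to a constant in this range. Also, for finite $p$, necessity is proved at rank $2k+2$. The third remark after Theorem~\ref{thm:main} shows that, at least for $p=2$, a characterization with no change of rank must use a different condition.

\end{document}
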